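\documentclass[english]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\Optic}{\mathbf{Optic}}
\newcommand{\TwoOptic}{\mathbf{2}\textbf{-}\mathbf{Optic}}
\newcommand{\CartLens}{\mathbf{Lens_{Cart}}}
\newcommand{\comp}{\fatsemi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\co}{\mathsf{co}}
\newcommand{\graph}{\mathsf{graph}}
\newcommand{\fw}{\mathsf{fw}}
\newcommand{\bw}{\mathsf{bw}}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}

\title{The oplax embedding of lenses into optics\\ via initial objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Lenses and optics both describe a forward computation followed by a backward
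  one, but a composite lens recomputes the intermediate values that a composite
  optic stores. Gavranovi\'c made this precise by showing that cartesian lenses
  embed into the 2-category $\TwoOptic(\cC)$ by an oplax functor, which is a
  left adjoint on each hom-category. We give a simpler proof of this result.
  The two equations defining a 2-cell, when its source is a lens, say that the
  lens is initial among the optics that implement it. This produces the
  oplaxator, the opunitor and the counit, and proves all their axioms without
  calculation. The same observation shows that the embedding is a left adjoint
  in the 2-category of oplax functors and icons.
\end{abstract}

\tableofcontents

\section{Introduction}

Many systems send a value forward and later receive a response to it. Lenses and
optics give such systems a common compositional language, used in gradient-based
learning (\cite{Learning}), game theory (\cite{Games}) and functional
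programming (\cite{Accessors}).

Over a cartesian category $\cC$, lenses and optics form isomorphic categories
(\cite[Prop.~2.0.4]{Riley}). The isomorphism depends on a quotient that forgets
what an optic keeps in memory. Gavranovi\'c \cite{SpaceTime} replaces the
quotient by 2-cells and determines what becomes of the isomorphism. His main
theorem (\cite[Thm.~2]{SpaceTime}) is that lenses embed into the resulting
2-category by an \emph{oplax} functor, whose oplaxator compares recomputing a
value with storing it. Its companion (\cite[Thm.~1]{SpaceTime}) is that the
embedding has a right adjoint on each hom-category.

The original proofs, which are the only ones we know of, treat each piece of
structure separately. For the adjunction, they invoke the 1-categorical
isomorphism and then verify the counit, its naturality and the two triangle
identities. For the embedding, they validate the oplaxator by a string diagram
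rewrite, and derive associativity and the two unit laws from the equations for
copying and deleting, leaving the unpacking of those three diagrams to the
reader.

We prove both theorems, with the same hypotheses and the same structure maps,
from one observation (Lemma~\ref{lem:initial}):
\begin{center}
  \textbf{there is exactly one 2-cell from a lens to each optic that\\
  implements it, and there is none to any other optic.}
\end{center}
Every 2-cell that we have to construct starts at a lens, so existence supplies
it. Every coherence axiom compares two 2-cells that start at a lens, so
uniqueness proves it. The observation itself is read off from the definition of
a 2-cell, and the only other work is to write down the composite of two optics
and an identity optic. We do not use the 1-categorical isomorphism, coends, or
any result of \cite{SpaceTime}.

Sections~\ref{sec:lenses}--\ref{sec:interlude} recall definitions. The whole
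proof is in Subsection~\ref{subsec:proof}. Subsection~\ref{subsec:global} draws
a further consequence, concerning the global adjunction sought at the end of
\cite{SpaceTime}.

\subsection{Attribution.}

The statements of Theorems~\ref{thm:local} and~\ref{thm:oplax} and of
Proposition~\ref{prop:strict} are Gavranovi\'c's. The bicategory of optics
appears earlier in \cite[Sec.~4]{Fibre}, together with the remark that sending a
map to its domain, or to its graph, is oplax functorial.
Lemma~\ref{lem:initial} is the Yoneda step in Riley's proof of the isomorphism,
carried out before passing to the quotient. Getting coherence from the
uniqueness in a universal property is a standard device, familiar from the
pentagon for cartesian products. That left adjoints inherit oplax structure is
the theme of Kelly's doctrinal adjunction \cite{Kelly}; see
Remark~\ref{rem:kelly}. Our contribution is to notice that one universal
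property accounts for all of the structure here.

\subsection{Notation.}

Composition is diagrammatic: $f \comp g$ is $f$ followed by $g$. For 2-cells,
$\alpha \cdot \beta$ is the vertical and $\alpha \ast \beta$ the horizontal
composite, in the same order. As in \cite[Sec.~5.1]{SpaceTime}, $\cC$ is a
cartesian monoidal category whose associators and unitors are
identities.\footnote{This is only a convenience; see Remark~\ref{rem:weak}.} We
write $\pi_1, \pi_2$ for the projections, $\pair{a}{b}$ for the map into a
product with components $a$ and $b$, and $!_A : A \to 1$ for the terminal map.
For $f : A \to B$ we put $\graph(f) \coloneqq \pair{\id_A}{f}$.

\section{Cartesian Lenses}
\label{sec:lenses}

A lens remembers its input, and its backward map works from that input alone.

\begin{definition}
  The category $\CartLens(\cC)$ has pairs $(A, A')$ of objects of $\cC$ as
  objects. A \emph{lens} $\ell = (f, f') : (A, A') \to (B, B')$ consists of maps
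  $f : A \to B$ and $f' : A \times B' \to A'$. The identity is $(\id_A, \pi_2)$,
  and the composite of $\ell$ with $k = (g, g') : (B, B') \to (C, C')$ is
  \begin{equation}
    \label{eq:lens_comp}
    \ell \comp k \coloneqq
    \big(f \comp g,\ (\graph(f) \times C') \comp (A \times g') \comp f'\big).
  \end{equation}
\end{definition}

The second occurrence of $f$ in \eqref{eq:lens_comp} is the recomputation. We
regard $\CartLens(\cC)$ as a 2-category with only identity 2-cells.

\section{Optics}
\label{sec:optics}

An optic chooses what to remember. Since we take no quotient, we use the word
for what \cite{Riley} calls a representative of an optic.

\begin{definition}
  An \emph{optic} $o = (M, \fw, \bw) : (A, A') \to (B, B')$ consists of an
  object $M$, its \emph{residual}, and maps $\fw : A \to M \times B$ and
  $\bw : M \times B' \to A'$. The identity optic is
  $(1, \pair{!_A}{\id_A}, \pi_2)$. The composite of $(M_1, \fw_1, \bw_1)$ and
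  $(M_2, \fw_2, \bw_2)$ is
  \begin{equation}
    \label{eq:optic_comp}
    \big(M_1 \times M_2,\ \fw_1 \comp (M_1 \times \fw_2),\
    (M_1 \times \bw_2) \comp \bw_1\big).
  \end{equation}
\end{definition}

\subsection{How are lenses and optics related?}

The forward map of an optic lands in a product, so it is uniquely of the form
$\fw = \pair{m}{v}$. Here $m : A \to M$ is what the optic stores and
$v : A \to B$ is what it outputs. In these terms the usual translations, which
\emph{reify} and \emph{erase} the residual, are
\begin{align}
  R(f, f') &\coloneqq (A, \pair{\id_A}{f}, f'), \label{eq:R}\\
  E(M, \pair{m}{v}, \bw) &\coloneqq \big(v,\ (m \times B') \comp \bw\big).
  \label{eq:E}
\end{align}
For now these are just functions, and $E(R\ell) = \ell$. We say that $o$
\emph{implements} the lens $Eo$.

\section{Categorical interlude: oplax functors}
\label{sec:interlude}

We state the axioms in full, although only their shape will matter.

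\begin{definition}[{see \cite[Sec.~4.1]{JohnsonYau}}]
  An \emph{oplax functor} $F$ between 2-categories consists of a map on objects,
  functors between the hom-categories, an \emph{oplaxator}
  $\delta_{x,y} : F(x \comp y) \Rightarrow Fx \comp Fy$ natural in the 1-cells
  $x$ and $y$, and an \emph{opunitor} $u_X : F(\id_X) \Rightarrow \id_{FX}$. For
  all composable $x, y, z$, with $x : X \to Y$, they must satisfy
  \begin{gather}
    \delta_{x \comp y, z} \cdot (\delta_{x,y} \ast \id_{Fz})
    = \delta_{x, y \comp z} \cdot (\id_{Fx} \ast \delta_{y,z}),
    \label{eq:assoc}\\
    \delta_{\id_X, x} \cdot (u_X \ast \id_{Fx}) = \id_{Fx}
    = \delta_{x, \id_Y} \cdot (\id_{Fx} \ast u_Y).
    \label{eq:unit}
  \end{gather}
\end{definition}

Each axiom equates parallel 2-cells whose source is a value of $F$. That source
is $F(x \comp y \comp z)$ in \eqref{eq:assoc} and $Fx$ in \eqref{eq:unit}.

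\section{2-optics}

\begin{definition}[{\cite[Defs.~4 and~5]{SpaceTime}}]
  \label{def:two_optic}
  The 2-category $\TwoOptic(\cC)$ has pairs $(A, A')$ as objects and optics as
  1-cells. A 2-cell $(M_1, \fw_1, \bw_1) \Rightarrow (M_2, \fw_2, \bw_2)$
  between optics $(A, A') \to (B, B')$ is a map $r : M_1 \to M_2$ such that
  \begin{equation}
    \label{eq:two_cell}
    \fw_1 \comp (r \times B) = \fw_2
    \qquad\text{and}\qquad
    \bw_1 = (r \times B') \comp \bw_2.
  \end{equation}
  The 2-cells compose vertically by $\comp$ and horizontally by
  $\times$.\footnote{For completeness, the appendix checks that this is a
  2-category.}
\end{definition}

Identifying optics joined by a zigzag of 2-cells gives the usual category
$\Optic(\cC)$.

\subsection{What are the 2-cells out of a lens?}
\label{subsec:proof}

\begin{lemma}
  \label{lem:initial}
  Let $\ell = (f, f')$ be a lens and $o = (M, \pair{m}{v}, \bw)$ an optic, both
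  from $(A, A')$ to $(B, B')$. A map $r : A \to M$ is a 2-cell
  $R\ell \Rightarrow o$ if and only if
  \[
    r = m \qquad\text{and}\qquad \ell = Eo.
  \]
  In particular, any two parallel 2-cells with source $R\ell$ are equal.
\end{lemma}

\begin{proof}
  With source $R\ell$, the equations \eqref{eq:two_cell} read
  \[
    \pair{r}{f} = \pair{m}{v}
    \qquad\text{and}\qquad
    f' = (r \times B') \comp \bw.
  \]
  They hold exactly when $r = m$, $f = v$ and $f' = (m \times B') \comp \bw$.
\end{proof}

So $R\ell$ is an initial object among the optics implementing $\ell$. Each of
the two theorems follows from this, independently of the other.

\begin{theorem}[Local adjunction]
  \label{thm:local}
  For all objects $X$ and $Y$, the maps $R$ and $E$ form an adjunction
  \[
    R : \CartLens(\cC)(X, Y) \rightleftarrows \TwoOptic(\cC)(X, Y) : E,
    \qquad R \dashv E.
  \]
  Its unit is the identity, and its counit $\epsilon_o : R(Eo) \Rightarrow o$ at
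  $o = (M, \fw, \bw)$ is $\fw \comp \pi_1$.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:initial}, $\epsilon_o \coloneqq \fw \comp \pi_1$ is the
  unique 2-cell $R(Eo) \Rightarrow o$. Following it by any 2-cell
  $o \Rightarrow p$ gives a 2-cell $R(Eo) \Rightarrow p$, so $Eo = Ep$ by the
  lemma. Hence $E$ is a functor, and so is $R$, whose domain is discrete.

  The sets of 2-cells $R\ell \Rightarrow o$ and $\ell \Rightarrow Eo$ are both
  singletons if $\ell = Eo$, and both empty otherwise. They are therefore in
  bijection, naturally so because parallel maps into a set with at most one
  element agree. The unit is the only 2-cell $\ell \Rightarrow E(R\ell)$, the
  identity, and the counit is the only 2-cell $R(Eo) \Rightarrow o$.
\end{proof}

\begin{theorem}[Oplax embedding]
  \label{thm:oplax}
  There is a unique identity-on-objects oplax functor
  \[
    \iota : \CartLens(\cC) \to \TwoOptic(\cC)
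  \]
  acting as $R$ on lenses. Its oplaxator at
  $\ell = (f, f') : (A, A') \to (B, B')$ and $k = (g, g') : (B, B') \to (C, C')$
  is $\graph(f) : A \to A \times B$, and its opunitor at $(A, A')$ is
  $!_A : A \to 1$. It is injective on 1-cells and locally fully faithful.
\end{theorem}

\begin{proof}
  By \eqref{eq:optic_comp}, the forward map of $R\ell \comp Rk$ is
  $\pair{\id_A}{f} \comp (A \times \pair{\id_B}{g})
  = \langle \id_A, f, f \comp g \rangle$. Thus
  \begin{align*}
    R\ell \comp Rk
      &= \big(A \times B,\ \pair{\graph(f)}{f \comp g},\
         (A \times g') \comp f'\big),\\
    \id_{(A, A')} &= \big(1,\ \pair{!_A}{\id_A},\ \pi_2\big).
  \end{align*}
  Applying \eqref{eq:E} to the first optic gives formula \eqref{eq:lens_comp}
  for $\ell \comp k$, symbol for symbol. Applying it to the second gives the
  identity lens $(\id_A, \pi_2)$. By Lemma~\ref{lem:initial} there are unique
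  2-cells
  \[
    \delta_{\ell, k} : R(\ell \comp k) \Rightarrow R\ell \comp Rk
    \qquad\text{and}\qquad
    u_{(A, A')} : R(\id_A, \pi_2) \Rightarrow \id_{(A, A')},
  \]
  namely $\graph(f)$ and $!_A$. Naturality of $\delta$ is automatic, since
  lenses have only identity 2-cells. Axioms \eqref{eq:assoc} and \eqref{eq:unit}
  equate parallel 2-cells whose source is a value of $R$, so they hold by the
  lemma.

  Finally, $E(R\ell) = \ell$ shows that $R$ is injective, and then the lemma
  shows that the only 2-cells between values of $R$ are identities.
\end{proof}

This completes the proof of both theorems.

\begin{remark}
  Uniqueness shows that the oplaxness cannot be removed by a better choice of
  2-cells. An invertible 2-cell $R(\ell \comp k) \Rightarrow R\ell \comp Rk$ can
  exist only if $\graph(f)$ is invertible in $\cC$.
\end{remark}

\begin{remark}
  \label{rem:weak}
  The proofs apply to any category with chosen finite products, for which
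  $\TwoOptic(\cC)$ is a bicategory. Lemma~\ref{lem:initial} and
  Theorem~\ref{thm:local} do not use strictness. In Theorem~\ref{thm:oplax}, the
  same rebracketing map is inserted before $A \times g'$ in $\ell \comp k$ and
  in $R\ell \comp Rk$. The axioms acquire associators and unitors, but they
  still equate parallel 2-cells out of a value of $R$.
\end{remark}

Functoriality of erasure, stated without proof in \cite[Prop.~7]{SpaceTime},
also needs no calculation.

\begin{proposition}
  \label{prop:strict}
  The functors $E$ form a strict identity-on-objects 2-functor
  $\pi_* : \TwoOptic(\cC) \to \CartLens(\cC)$.
\end{proposition}

\begin{proof}
  We have seen that $E$ preserves identities. For composable optics $o$ and $p$
  we have the 2-cell
  \[
    \delta_{Eo, Ep} \cdot (\epsilon_o \ast \epsilon_p) :
    R(Eo \comp Ep) \Rightarrow o \comp p,
  \]
  so $Eo \comp Ep = E(o \comp p)$ by Lemma~\ref{lem:initial}. The conditions on
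  2-cells hold because $\CartLens(\cC)$ has only identity 2-cells.
\end{proof}

\begin{remark}
  \label{rem:kelly}
  Doctrinal adjunction \cite{Kelly} suggests another route to
  Theorem~\ref{thm:oplax}: prove Theorem~\ref{thm:local}, verify
  Proposition~\ref{prop:strict} by computing with two arbitrary optics, appeal
  to the calculus of mates for coherence, and then evaluate the mates. The proof
  of Theorem~\ref{thm:oplax} above needs none of these steps.
\end{remark}

\subsection{Is the adjunction only local?}
\label{subsec:global}

Let $F$ and $G$ be parallel oplax functors that agree on objects. An \emph{icon}
$\alpha : F \Rightarrow G$ is a family of 2-cells $\alpha_x : Fx \Rightarrow Gx$,
natural in the 1-cell $x$, such that
\begin{equation}
  \label{eq:icon}
  \delta^F_{x,y} \cdot (\alpha_x \ast \alpha_y)
  = \alpha_{x \comp y} \cdot \delta^G_{x,y}
  \qquad\text{and}\qquad
  u^F_X = \alpha_{\id_X} \cdot u^G_X.
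\end{equation}
Lack \cite[Thm.~3.2]{Lack} shows that bicategories, lax functors and icons form
a 2-category, in which icons are composed and whiskered as natural
transformations between the functors on hom-categories. Reversing 2-cells gives
the same statement for oplax functors. We need this only to say where the
following adjunction lives.

\begin{proposition}
  \label{prop:global}
  In the 2-category of 2-categories, oplax functors and icons there is an
  adjunction $\iota \dashv \pi_*$, with identity unit and counit $\epsilon$. On
  connected components of hom-categories it induces the isomorphism
  $\CartLens(\cC) \cong \Optic(\cC)$.
\end{proposition}

\begin{proof}
  The composite $\iota \comp \pi_*$ fixes objects and lenses, and its structure
  2-cells can only be identities, so it is the identity oplax functor. For
  $\epsilon : \pi_* \comp \iota \Rightarrow \id$, naturality and
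  \eqref{eq:icon} equate parallel 2-cells out of a value of $R$, so $\epsilon$
  is an icon by Lemma~\ref{lem:initial}. The triangle identities are
  $\epsilon_{R\ell} = \id_{R\ell}$ and $E(\epsilon_o) = \id_{Eo}$, which are
  those of Theorem~\ref{thm:local}.

  In $\Optic(\cC)$ the source and target of every 2-cell become equal. Hence
  $\delta$ and $u$ make $R$ a functor into $\Optic(\cC)$, while
  $E(R\ell) = \ell$ and $\epsilon$ make it inverse to the functor induced by
  $\pi_*$.
\end{proof}

This differs from the informal discussion in \cite[Sec.~5.2]{SpaceTime}, which
reports that one triangle identity fails for icons, on the grounds that an
adjunction would make the hom-categories isomorphic. That reasoning is valid for
a 2-natural unit and counit. When they are icons, what one obtains on
hom-categories is an adjunction, here that of Theorem~\ref{thm:local}. Variance
also needs care: to work with \emph{lax} functors one must reverse the 2-cells
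of $\TwoOptic(\cC)$, and the adjunction then reads
$\pi_*^{\co} \dashv \iota^{\co}$.

The same discussion ends by conjecturing that the isomorphism between lenses and
optics comes from a lax 2-adjunction of double categories. View a 2-category as
a double category with only identity arrows in one direction. Oplax functors
then become oplax double functors, and icons become the transformations between
them (\cite[Sec.~6.1]{Lack}, with 2-cells reversed). Thus
Proposition~\ref{prop:global} gives an adjunction of double categories that
induces the isomorphism. Its triangle identities are equalities, so it does not
require the three-dimensional setting proposed in the conjecture.

\appendix
\section{Appendix}

We record the standard check that Definition~\ref{def:two_optic}, which the
statements of both theorems presuppose, gives a 2-category.

Both bracketings of a composite of three optics have residual
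$M_1 \times M_2 \times M_3$, with forward and backward maps
\begin{gather*}
  \fw_1 \comp (M_1 \times \fw_2) \comp (M_1 \times M_2 \times \fw_3),\\
  (M_1 \times M_2 \times \bw_3) \comp (M_1 \times \bw_2) \comp \bw_1.
\end{gather*}
By strictness the identity optic is $(1, \id_A, \id_{A'})$, which is a unit for
\eqref{eq:optic_comp}.

Identity maps satisfy \eqref{eq:two_cell}, and so do composites of maps that
satisfy it. For horizontal composition, take 2-cells
$r_i : (M_i, \fw_i, \bw_i) \Rightarrow (N_i, \fw_i', \bw_i')$, between optics
$(A, A') \to (B, B')$ for $i = 1$ and $(B, B') \to (C, C')$ for $i = 2$. Then
\begin{align*}
  \fw_1 \comp (M_1 \times \fw_2) \comp (r_1 \times r_2 \times C)
    &= \fw_1 \comp (r_1 \times \fw_2')
     = \fw_1' \comp (N_1 \times \fw_2'),\\
  (r_1 \times r_2 \times C') \comp (N_1 \times \bw_2') \comp \bw_1'
    &= (r_1 \times \bw_2) \comp \bw_1'
     = (M_1 \times \bw_2) \comp \bw_1,
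\end{align*}
so $r_1 \times r_2$ is a 2-cell between the composites. The associativity, unit
and interchange laws for 2-cells are those of $\comp$ and $\times$ in the strict
monoidal category $\cC$.

\end{document}
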